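\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SIR}{\mathrm{SIR}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Power Discretization in Wireless Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-Indexed formulations of the wireless network design problem restrict every transmitter to a finite set of power values. We determine how much coverage this restriction can cost. For $n$ transmitters and arbitrary fading coefficients, $k$ power levels retain in the worst case a fraction $\Theta(\min\{1,k/\log n\})$ of the continuous optimum, and this fraction tends to exactly $1/5$ when $\log n\ll k\ll n$. If the continuous plan must exceed the signal-to-interference threshold by a factor $1+\eta$, then $O(\log(n/\eta)/(\varepsilon\eta))$ levels retain a fraction $1-\varepsilon$, and this order is optimal for $n\ge(\varepsilon\eta)^{-2}$. In planar networks with path-loss exponent above two and bounded, spatially coherent shadowing, the optimal order is $\log(1/\eta)/(\varepsilon\eta)$, whatever the size of the network. In such networks it also suffices to count a bounded number of interferers per receiver, and a plan with the stated guarantee can be found in polynomial time. All the guarantees are attained by levels that are equally spaced in dB. All the impossibility results hold even for levels tailored to the instance.
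\end{abstract}

\section{Introduction}\label{sec:intro}

The planner of a cellular or broadcasting network must decide which transmitters to activate and how strongly each of them should emit. The natural model has one continuous power variable per transmitter. It is notoriously hard to solve reliably, because its coefficients span many orders of magnitude and its disjunctive constraints call for big-$M$ terms \citep{DG16}.

\citet{DMS13} proposed to allow only a finite set of power values. Each coverage condition then becomes a knapsack constraint with generalized upper bounds (GUB), which they replaced by the GUB cover inequalities of \citet{Wo90}. The resulting \emph{Power-Indexed formulation} contains neither fading nor big-$M$ coefficients. Its size grows quickly with the number of levels, so the approach is useful only if few levels are enough. Their experiments indicated that few levels are indeed enough, and that few interferers matter at each receiver. However, the continuous models could not be solved to proven optimality, and so the coverage given up by discretizing remained unknown. In this paper we determine its worst-case behaviour.

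We consider a set $B$ of $n\ge2$ candidate transmitters and a finite set $T$ of receivers with revenues $r_t\ge0$. We choose units so that the maximum power and the system noise both equal $1$. A \emph{plan} is then a vector $p\in[0,1]^B$, and receiver $t$ gets power $a_{tb}p_b$ from transmitter $b$. In these units the \emph{fading coefficients} $a_{tb}$ are arbitrary nonnegative numbers. Transmitter $\beta$ \emph{serves} $t$ at threshold $\delta$ if the signal-to-interference ratio (SIR) satisfies
\begin{equation}\label{eq:sir}
\frac{a_{t\beta}\,p_\beta}{1+\sum_{b\ne\beta}a_{tb}\,p_b}\ \ge\ \delta .
\end{equation}
We write $\SIR_t(p)$ for the maximum of the left side over $\beta\in B$, and call $t$ \emph{covered} if $\SIR_t(p)\ge\delta$. The \emph{Wireless Network Design Problem} (WND) asks for a plan that maximizes the revenue of the covered receivers. Throughout, $\delta>1$ is fixed, and implied constants may depend on it.

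Rounding the powers to a geometric grid changes every SIR only slightly. The number of grid points, however, grows with the logarithm of the largest fading coefficient, which is unbounded even for two transmitters. A dependence of this kind is familiar from \emph{link scheduling}, where each receiver has a prescribed server. There, uniform power can lose an almost linear factor \citep{MW06}. The positive results depend on the range of the powers \citep{ALP09} or of the link lengths \citep{AD09,HHMW13}, and the same is true of approximations of the SIR constraint by pairwise conflicts \citep{HT15}. Discrete power control has also been studied in random networks \citep{LRC14}. To our knowledge, no tight bound on the cost of discretization was known for the WND.

We show that the freedom of a receiver to choose its server removes all dependence on the size of the coefficients. With prescribed servers, $k$ levels may retain only a fraction $k/n$ of the revenue. In the WND, on-off operation alone retains a fraction of order $1/\log n$, and $O(\log n)$ levels retain almost all the revenue of any plan with a fixed SIR margin. Under planar path loss, the dependence on $n$ disappears as well. We prove matching bounds in each case. The common idea is that a receiver which is sensitive to very low powers can be handed to another server at a moderate power. Suitable random choices do this for almost all such receivers at once and disturb few of the others.

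We use several known ideas. Heavy-tailed received powers produce a dominant signal; this is the capture effect of random access \citep{HKL97,LKZ98}. Our analysis of it adapts the exponential shifts of \citet{MPX13}. Random subsets of geometrically varying density are the standard hard instances for unique coverage \citep{DFHS08}. The constant $1/5$ relies on a theorem of \citet{ABGLS07} on directed cuts. The planar results use balls of random radius, as in \citet{Ba96}, and the shifted grids of \citet{HM85}.

In Section~\ref{sec:statements} we state the three main theorems. Section~\ref{sec:upper} proves the guarantees for arbitrary fading coefficients, and Section~\ref{sec:lower} shows that they are tight. Section~\ref{sec:plane} treats planar networks, and Section~\ref{sec:alg} derives an algorithm for them.

\section{Power-Indexed formulations with few levels}\label{sec:statements}

A \emph{$k$-level set} is a set $\cP\subset[0,1]$ that consists of $0$ and at most $k$ positive values. Thus $k=1$ is on-off operation. We denote by $\OPT(\delta)$ the optimal revenue over all plans, and by $\OPT(\delta,\cP)$ the optimal revenue over the plans in $\cP^B$. The latter is the value of the Power-Indexed formulation. Levels that are equally spaced in dB form a \emph{ladder}
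\[
\cL(g,k)=\{0\}\cup\{1,g^{-1},\dots,g^{1-k}\},\qquad g>1 .
\]
If all the positive entries of a plan are at least $g^{1-k}$, then rounding them up to $\cL(g,k)$ divides every SIR by at most $g$.

We first compare the two optima at the same threshold. Let
\[
F(n,k)=\inf\ \max_{\cP}\ \frac{\OPT(\delta,\cP)}{\OPT(\delta)},
\]
where the infimum is over the instances with $n$ transmitters and $\OPT(\delta)>0$, and the maximum is over all $k$-level sets. In particular, the levels may be tailored to the instance.

\begin{theorem}\label{th:exact}
\textup{(i)} $F(n,k)=\Theta(\min\{1,k/\log n\})$.

\textup{(ii)} If $k/\log n\to\infty$ and $k/n\to0$, then $F(n,k)\to1/5$.

In both cases the guarantee is attained by the ladder $\cL(2,k)$.
\end{theorem}

The loss in part (ii) comes from constraints that hold with almost no slack. We therefore also compare with continuous plans that have a \emph{margin} $\eta$, that is, with $\OPT((1+\eta)\delta)$. The discrete plan must still satisfy \eqref{eq:sir} exactly.

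\begin{theorem}\label{th:margin}
Let $0<\varepsilon<1$ and $0<\eta\le1$.

\textup{(i)} There is $k=O\bigl(\log(n/\eta)/(\varepsilon\eta)\bigr)$ such that every instance with $n$ transmitters satisfies
\[
\OPT\bigl(\delta,\cL(1+\eta/3,k)\bigr)\ \ge\ (1-\varepsilon)\,\OPT((1+\eta)\delta).
\]

\textup{(ii)} Let $\varepsilon$ be smaller than a suitable constant and let $n\ge(\varepsilon\eta)^{-2}$. There is an instance with $n$ transmitters in which every set $\cP$ with $\OPT(\delta,\cP)\ge(1-\varepsilon)\OPT((1+\eta)\delta)$ has $\Omega\bigl(\log n/(\varepsilon\eta)\bigr)$ levels.
\end{theorem}

In the range of part (ii) we have $\log(n/\eta)\le\frac32\log n$, so the two bounds match.

Now fix $\alpha>2$, $\kappa\ge1$ and $0<\theta\le1$. We call an instance \emph{planar} if $B$ and $T$ are disjoint sets of points in the Euclidean plane, with distance $d$, and
\begin{align}
&d(t,b)^{-\alpha}\le a_{tb}\le\kappa\,d(t,b)^{-\alpha}&&\text{for all }t\in T,\ b\in B,\label{eq:pathloss}\\
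&a_{tb}\le\delta\,a_{tb'}&&\text{whenever }d(b,b')\le\theta\,d(t,b).\label{eq:coherent}
\end{align}
The constant of the path-loss law is absorbed in the unit of length, and $\kappa$ allows for shadowing. Condition \eqref{eq:coherent} says that two nearly coincident sites look alike from far away. If $\kappa<\delta$, it follows from \eqref{eq:pathloss} for any $\theta$ with $(1+\theta)^\alpha\le\delta/\kappa$. No assumption is made on the density or the spacing of the points. For planar instances, implied constants may also depend on $\alpha,\kappa,\theta$.

Each GUB cover inequality of the Power-Indexed formulation involves one receiver, its server and a set of interferers. Keeping only the inequalities with at most $K$ interferers amounts to counting only the $K$ strongest interfering signals in \eqref{eq:sir}. The case $K=1$ is the initial relaxation of \citet{DMS13}. We denote by $\OPT^K(\delta)\ge\OPT(\delta)$ the optimum of this relaxed problem over continuous plans.

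\begin{theorem}\label{th:plane}
Let $0<\varepsilon<1$ and $0<\eta\le1$.

\textup{(i)} There are $k=O\bigl(\log(2/\eta)/(\varepsilon\eta)\bigr)$ and $K=(2/\eta)^{O(1/\varepsilon)}$ such that every planar instance satisfies
\[
\OPT\bigl(\delta,\cL(1+\eta/3,k)\bigr)\ \ge\ (1-\varepsilon)\,\OPT^K((1+\eta)\delta).
\]
The bound is met by a plan whose active transmitters are at mutual distance at least $d_0=(\eta/2)^{O(1/\varepsilon)}$.

\textup{(ii)} Let $1<\kappa<\delta$ and $(1+\theta)^\alpha\le\delta/\kappa$, and let $\varepsilon,\eta$ be smaller than suitable constants. There is a planar instance in which every set $\cP$ with $\OPT(\delta,\cP)\ge(1-\varepsilon)\OPT((1+\eta)\delta)$ has $\Omega\bigl(\log(1/\eta)/(\varepsilon\eta)\bigr)$ levels.
\end{theorem}

\section{Logarithmically many levels for arbitrary fading coefficients}\label{sec:upper}

We start with a random plan that ignores the instance and yet gives almost every receiver a dominant signal. Let $c_\delta=4(2+\ln4\delta)$.

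\begin{lemma}\label{le:capture}
For every $0<s\le1/2$ there is a random vector $w\in[(2n)^{-1/s},1]^B$ with the following property. For every nonzero $a\in\mathbb{R}_+^B$, with probability at least $1-c_\delta s$, the largest of the numbers $a_bw_b$ is at least $4\delta$ times the sum of the others.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:capture}]
Let $\xi_b$, $b\in B$, be independent, with $\Pr(\xi_b>x)=x^{-s}$ for $x\ge1$. For the indices with $a_b>0$ let $X_b=a_b\xi_b$. Let $M$ be the maximum of these numbers, which is almost surely attained only once. Let $M_b$ be the maximum with $b$ left out, or $0$ if no index remains.

For $y\ge0$ and $L>1$ we have $\Pr(X_b>y/L)\le L^s\Pr(X_b>y)$. Since $X_b$ and $M_b$ are independent,
\[
\sum_b\Pr(X_b>M/L)=\sum_b\Pr(X_b>M_b/L)\le L^s\sum_b\Pr(X_b>M_b)=L^s .
\]
So the expected number of indices with $M/L<X_b<M$ is at most $L^s-1$. With $Q=4\delta$ this gives
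\[
\E\sum_{b:\,X_b<M}\min\Bigl\{1,\frac{QX_b}{M}\Bigr\}\le\int_0^1\bigl((Q/u)^s-1\bigr)\,du=\frac{Q^s}{1-s}-1\le e^{s(2+\ln Q)}-1 .
\]
If the non-maximal terms $X_b$ add up to more than $M/Q$, the sum on the left is at least $1$. Since $\min\{1,e^x-1\}\le2x$ for $x\ge0$, this has probability at most $2s(2+\ln Q)$.

By the union bound, the event that $\xi_b\le(2n)^{1/s}$ for all $b\in B$ has probability at least $1/2$. We condition on it, which at most doubles the failure probability, and let $w=(2n)^{-1/s}\xi$.
\end{proof}

We use this vector as a floor under a given plan, and we scale the floor by a common random factor. At most receivers the floor is then either too weak to matter or strong enough to provide a new server.

\begin{proposition}\label{pr:floor}
Let $0<\varepsilon<1$ and $0<\eta\le1$. There is $\Delta=(n/\eta)^{O(1/\varepsilon)}$ with the following property. For every plan $p$ there is a random plan $q\in[1/\Delta,1]^B$ such that each receiver with $\SIR_t(p)\ge(1+\eta)\delta$ has $\SIR_t(q)\ge(1+\eta/3)\delta$ with probability at least $1-\varepsilon$.
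\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:floor}]
Take $w$ from Lemma~\ref{le:capture} with $s=\varepsilon/(2c_\delta)$. Independently, let $\ln U$ be uniform on $[-\Lambda,0]$, where $\Lambda=(2/\varepsilon)\ln(64\delta^2/\eta)$. Set
\[
q_b=\max\{p_b,\,Uw_b\},\qquad \Delta=e^{\Lambda}(2n)^{1/s}.
\]
Fix a receiver $t$ as in the statement, with server $\beta$ and signal $\sigma=a_{t\beta}p_\beta$. Let $V=\sum_ba_{tb}Uw_b$, and let $M$ be the largest term of this sum. For each value of $w$, the probability that $\eta\sigma/(4\delta)<V<16\delta\sigma$ is at most $\varepsilon/2$. The probability that $V-M>M/(4\delta)$ is also at most $\varepsilon/2$. Suppose that neither event occurs.

If $V\le\eta\sigma/(4\delta)$, then under $q$ the signal of $\beta$ is at least $\sigma$, and noise plus interference is at most
\[
\frac{\sigma}{(1+\eta)\delta}+\frac{\eta\sigma}{4\delta}\le\frac{(1+\eta/2)\,\sigma}{(1+\eta)\delta}.
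\]
The claim follows from
\begin{equation}\label{eq:budget}
(1+\eta/2)(1+\eta/3)\le1+\eta .
\end{equation}

If $V\ge16\delta\sigma$, then $M\ge V/2\ge8\delta\sigma$. The transmitter that attains $M$ delivers a signal of at least $M$. Since $1+\sum_ba_{tb}p_b\le2\sigma$, the noise and all the other signals add up to at most $2\sigma+V-M\le M/(2\delta)$. Hence $\SIR_t(q)\ge2\delta$.
\end{proof}

Theorem~\ref{th:margin}(i) follows. We apply the proposition to a plan that attains $\OPT((1+\eta)\delta)$, round $q$ up to the ladder with $k=1+\lceil\ln\Delta/\ln(1+\eta/3)\rceil$ levels, and choose an outcome whose revenue is at least the expectation.

The same proof covers some technology-dependent versions of the WND. Different maximum powers can be absorbed in the coefficients, so that the ladder is measured from the maximum of each transmitter. Several frequencies with separate power variables can be treated one at a time. We may also give each receiver a family of subsets of $B$ whose union is $B$, and let it add up the signals of one subset, as with the detection window of a single-frequency broadcasting network. It suffices to let $\sigma$ be the sum of the useful signals.

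Without a margin, even a very weak floor may destroy coverage. In that case we choose the better of two separate plans.

\begin{proposition}\label{pr:fifth}
If $k\ge3+2\log_2(2n)$, then every instance satisfies
\[
\OPT(\delta,\cL(2,k))\ \ge\ \frac15\Bigl(1-\frac{c_\delta\log_2(2n)}{k-3}\Bigr)\OPT(\delta).
\]
Moreover, $\OPT(\delta,\cL(2,k))\ge\Omega(\min\{1,k/\log n\})\,\OPT(\delta)$ for all $k\ge1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:fifth}]
Let $p$ be an optimal plan. Let $T_1$ consist of the covered receivers whose server has power at least $2^{1-k}$, and let $T_2$ consist of the other covered receivers.

For the first plan, choose a uniformly random subset of $B$. Switch off the transmitters outside it and those with power below $2^{1-k}$, and round the remaining powers up to the ladder. A receiver of $T_1$ keeps its server with probability $1/2$. Independently, with probability at least $1/2$, the chosen transmitters carry at most half of its original interference, because a subset and its complement are equally likely. Rounding at most doubles this amount. Thus each receiver of $T_1$ is covered with probability at least $1/4$.

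For the second plan, take $w\in[2^{3-k},1]^B$ from Lemma~\ref{le:capture} with $s=\log_2(2n)/(k-3)$. If $t\in T_2$ is served by $\beta$ under $p$, then $a_{t\beta}\ge\delta2^{k-1}$. So the largest signal $M$ that $t$ receives under $w$ is at least $4\delta$. With probability at least $1-c_\delta s$, noise plus interference is at most $1+M/(4\delta)\le M/(2\delta)$. In that case $t$ is still covered after $w$ is rounded up to the ladder.

Using the first plan with probability $4/5$ and the second with probability $1/5$ proves the displayed bound.

In particular, for some $k_0=O(\log n)$, a plan on $\cL(2,k_0)$ earns $\OPT(\delta)/10$. This settles the second claim for $k\ge k_0$. For $k<k_0$, divide the $k_0$ levels into $\lceil k_0/k\rceil$ blocks of at most $k$ consecutive levels. Keep only the transmitters of the block that serves the most revenue, and divide their powers by the top level of that block. The new plan lies on $\cL(2,k)$, and neither step lowers the SIR of a receiver served by the block.
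\end{proof}

\section{Instances that require many levels}\label{sec:lower}

In this section we complete the proofs of Theorems~\ref{th:exact} and~\ref{th:margin}. Fading coefficients that are not specified are zero. The first and third constructions use exponentially many receivers, which is allowed because the theorems do not restrict $|T|$.

\subsection{The logarithmic factor}

\begin{proposition}\label{pr:log}
$F(n,k)\le8k/\lfloor\log_2n\rfloor$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:log}]
Let $B=\{1,\dots,n\}$ and $h=\lfloor\log_2n\rfloor$. Draw $i$ uniformly from $\{1,\dots,h\}$, and form a set by including each transmitter independently with probability $2^{-i}$. For each nonempty $S\subseteq B$ create a receiver whose revenue is the probability of drawing $S$. It has coefficient $(4\delta)^{n+1}$ for every member of $S$. The total revenue is at least $1/2$, and the plan $p_b=(4\delta)^{-b}$ covers all the receivers.

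Under any plan, $S$ is covered only if some positive level occurs exactly once in $S$. Suppose that a level is used by $m$ transmitters, and let $x_i=m2^{-i}$. The probability that it occurs exactly once is
\[
\frac1h\sum_{i=1}^hx_i(1-2^{-i})^{m-1}\le\frac2h\sum_{i=1}^hx_ie^{-x_i}\le\frac4h\sum_{i=1}^h\int_{x_i/2}^{x_i}e^{-y}\,dy\le\frac4h .
\]
Hence $k$ levels earn at most $4k/h$.
\end{proof}

Together with Proposition~\ref{pr:fifth}, this proves Theorem~\ref{th:exact}(i). The same coefficients show the importance of server choice. Keep only the receivers $\{b,\dots,n\}$, for $b\in B$, and prescribe the server $b$. The continuous plan serves all $n$ of them, whereas each level can serve at most one.

\subsection{The constant one fifth}

A \emph{directed cut} of a digraph is the set of arcs that go from a vertex set to its complement. \citet{ABGLS07} proved that there are acyclic digraphs with $m$ arcs in which every directed cut has at most $m/4+O(m^{4/5})$ arcs, for arbitrarily large $m$.

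\begin{proposition}\label{pr:dicut}
For every $\zeta>0$ there is an integer $N$ such that $F(n,k)\le1/5+\zeta+k/\lfloor n/(N+1)\rfloor$ for all $n>N$ and all $k$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:dicut}]
Take an acyclic digraph with $m$ arcs whose directed cuts have at most $(1/4+\zeta)m$ arcs. Number its vertices $1,\dots,N$ so that $i>j$ for every arc $(i,j)$. For $0<\tau<1/4$ we build a gadget with transmitters $0,1,\dots,N$ around the plan
\[
p_0=\tau^{2N+2},\qquad p_i=1-\tau^{2i}\quad(1\le i\le N).
\]
Each arc $(i,j)$ gives a receiver $t$ with revenue $1$ and coefficients
\[
a_{t0}=1,\qquad a_{tj}=\tau,\qquad a_{ti}=\delta A_{ij},\qquad\text{where }A_{ij}=\frac{1+p_0+\tau p_j}{p_i}.
\]
One extra receiver has revenue $m/4$ and hears only transmitter $0$, with coefficient $\delta/p_0$. The plan $p$ covers all the receivers and earns $5m/4$. Since $i>j$ and $\tau<1/4$,
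\[
A_{ij}\le1+p_0+\tau p_j+2\tau^{2i}\le1+\tau-\tau^{2j+1}+3\tau^{2j+2}<1+\tau-p_0 .
\]

Only transmitter $i$ can serve the receiver of $(i,j)$. So a plan $q$ covers it only if $A_{ij}q_i\ge1+q_0+\tau q_j$, which forces
\begin{equation}\label{eq:arc}
q_0<\tau,\qquad q_i>1-\tau,\qquad q_j<1-p_0 .
\end{equation}
Say that a level $x$ \emph{fits} the gadget if $\min\{x,1-x\}\in[p_0,\tau]$, and suppose that no level of $q$ fits. Then \eqref{eq:arc} implies $q_0<p_0$ and $q_i>1-p_0>q_j$. Thus the covered arcs lie in one directed cut, and if any arc is covered then the extra receiver is not. The gadget earns at most $(1/4+\zeta)m$, which is at most a fraction $1/5+\zeta$ of its revenue.

Now take $\lfloor n/(N+1)\rfloor$ gadgets whose intervals $[\tau^{2N+2},\tau]$ are disjoint. Each level fits at most one of them, and the bound follows.
\end{proof}

Propositions~\ref{pr:fifth} and~\ref{pr:dicut} prove Theorem~\ref{th:exact}(ii).

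\subsection{Plans with a margin}

The next instance is built around a plan whose powers are spread over a long range. A good plan must either imitate these powers closely or create dominant signals as in Lemma~\ref{le:capture}. We make the range slightly too short for the second option.

\begin{proof}[Proof of Theorem~\ref{th:margin}\textup{(ii)}]
By leaving some transmitters isolated, we may assume that $n=2^h\ge(\varepsilon\eta)^{-2}/2$. In particular, $n$ is large when $\varepsilon$ is small. Let $B=\{1,\dots,n\}$ and
\[
\Lambda=\frac{h\ln\delta}{2^{20}\varepsilon},\qquad p_b=e^{-\Lambda b/n}.
\]
For small $\varepsilon$ we have $\ln(4/\eta)\le\Lambda\le\eta n$.

There is a receiver $t=(\beta,S)$ for every $\beta\in B$ and $S\subseteq B\setminus\{\beta\}$, with
\[
a_{t\beta}=\frac{\delta(1+\eta)^2}{\eta\,p_\beta},\qquad a_{tb}=\frac1{\eta|S|\,p_b}\quad(b\in S).
\]
The plan $p$ covers all the receivers at threshold $(1+\eta)\delta$. The revenues are the probabilities of the following experiment. Choose $\beta$ uniformly. With probability $1/2$, let $S$ be a uniformly random singleton in $B\setminus\{\beta\}$. Otherwise choose $i$ uniformly from $\{1,\dots,h\}$ and put each $b\ne\beta$ in $S$ independently with probability $2^{-i}$.

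Let $q$ be a plan that loses revenue at most $\varepsilon$ at threshold $\delta$. Put $y_b=q_b/p_b\in[0,e^\Lambda]$, and let $\bar y_S$ be the average of $y$ over a nonempty set $S$. From \eqref{eq:sir} we obtain:
\begin{itemize}
\item[(a)] $\beta$ serves $(\beta,S)$ only if $(1+\eta)^2y_\beta\ge\eta+\bar y_S$;
\item[(b)] $b\in S$ serves $(\beta,S)$ only if $y_b\ge\delta y_{b'}$ for all $b'\in S\setminus\{b\}$;
\item[(c)] $b$ serves $(\beta,\{b\})$ only if $y_b\ge\delta(\eta+y_\beta)$.
\end{itemize}
Rank the transmitters so that $y_{(1)}\ge\dots\ge y_{(n)}$, and let $v=y_{(n/2)}$.

\emph{Step 1: $v\ge\eta/4$.} Otherwise, by (a) and (c), $(\beta,\{b\})$ is uncovered whenever both ranks exceed $n/2$. These receivers have revenue at least $1/10>\varepsilon$.

\emph{Step 2: $y_{(n/4)}\le64v$.} Suppose not. The numbers $\ln(y_{(2^i)}/y_{(2^{i+1})})$, for $0\le i\le h-2$, are nonnegative, and by Step~1 their sum is at most $2\Lambda$. So at most $h/16$ of them exceed $32\Lambda/h$. Call $i$ \emph{good} if $3h/4\le i\le h-7$ and its number is at most $32\Lambda/h$. Since $h$ is large, at least $h/16$ indices are good.

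Fix a good $i$ and a transmitter $\beta$ of rank above $n/2$. The $2^i$ transmitters with rank in $(2^i,2^{i+1}]$ can be divided into at most
\[
1+\frac{32\Lambda}{h\ln\delta}\le m:=\frac1{2^{14}\varepsilon}
\]
groups, so that within a group all ratios of $y$-values are less than $\delta$. We have $2^i\ge n^{3/4}\ge2m$. By convexity, at least $(4^i/m-2^i)/2\ge4^i/(4m)$ unordered pairs lie within a group. For each such pair, the probability that $S$ meets the first $2^{i+1}$ ranks in exactly that pair is at least $4^{-i}(1-2^{-i})^{2^{i+1}}\ge4^{-i}/16$. These events are disjoint, so one of them occurs with probability at least $1/(64m)$. By (b), no member of $S$ can then serve $(\beta,S)$.

Let $x=n2^{-i}\ge128$. By Chebyshev's inequality, with probability at least $1-32/x-22/x\ge1/2$, the set $S$ has at least $x/16$ members with rank in $(n/8,n/4]$ and at most $15x/16$ members with rank above $n/4$. This event is independent of the previous one, since $2^{i+1}\le n/8$. It implies
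\[
\bar y_S\ge y_{(n/4)}/16>4v\ge(1+\eta)^2y_\beta ,
\]
so by (a) $\beta$ cannot serve either. We multiply the probabilities of the second branch of the experiment, of a good $i$, of a suitable $\beta$, and of the two events. The lost revenue is at least
\[
\frac12\cdot\frac1{16}\cdot\frac12\cdot\frac1{64m}\cdot\frac12=2\varepsilon,
\]
a contradiction.

\emph{Step 3: counting the levels.} The transmitters with rank in $(n/4,n/2]$ have $y$-values in $[v,64v]$. Hence there is a set $W$ of $\Omega(n)$ of them in which all ratios of $y$-values are less than $\delta$. We may assume that $3$ divides $|W|$, and we split $W$ into thirds according to $y$. The receivers $(\beta,\{b\})$ with $\beta$ in the lowest third and $b$ in the highest third have revenue at least $(|W|/3)^2/(2n^2)>\varepsilon$. So one of them is covered. By (c) its server is $\beta$, and by (a) we have $y_b\le(1+\eta)^2y_\beta$.

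It follows that the $y$-values of the middle third agree within a factor $(1+\eta)^2$. If two of its members use the same level, their $p$-values agree within this factor, and so their indices differ by at most $2\eta n/\Lambda$. Each level is therefore used by at most $3\eta n/\Lambda$ members of the middle third. Thus $q$ uses at least $|W|\Lambda/(9\eta n)=\Omega(\log n/(\varepsilon\eta))$ levels.
\end{proof}

\section{A bounded number of levels and interferers in the plane}\label{sec:plane}

We now prove Theorem~\ref{th:plane}. A set of points is \emph{$u$-separated} if its mutual distances are at least $u$. Given a scale $0<\rho\le1$, we call a receiver \emph{far} if its distance $d(t,B)$ from the candidate transmitters is at least $\rho$. We shall keep the servers of the far receivers and discard the rest of the plan. The other receivers are covered anew, by packing smaller and smaller cells into the gaps between the existing ones. The letters $c$ and $C$ denote positive constants that depend only on $\alpha,\kappa,\theta,\delta$ and may change from line to line.

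\subsection{Filling the gaps between cells}

Let $X$ be $u$-separated and let $\ell\ge u/2$. A disc of radius $2^j\ell$, $j\ge0$, contains $O(4^j\ell^2/u^2)$ points of $X$. Since $\alpha>2$, summing over $j$ gives, for every point $y$,
\begin{equation}\label{eq:packing}
\sum_{x\in X}(\ell+d(x,y))^{-\alpha}\le Cu^{-2}\ell^{2-\alpha}.
\end{equation}

In this subsection, $p$ is a plan whose set $S$ of active transmitters is $\theta\rho$-separated, and in which every active transmitter serves some far receiver at threshold $\delta$. We measure the background power at a point $x$ by
\[
\Phi(x)=1+\sum_{\beta\in S}p_\beta\,(\rho+d(x,\beta))^{-\alpha}.
\]
By \eqref{eq:packing} and the triangle inequality,
\begin{equation}\label{eq:phi}
1\le\Phi(x)\le C\rho^{-\alpha},\qquad \Phi(x)\le(1+d(x,y)/\rho)^\alpha\,\Phi(y).
\end{equation}
If $\beta$ serves the far receiver $t$, then
\begin{equation}\label{eq:server}
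\Phi(t)\le2a_{t\beta}p_\beta,\qquad p_\beta\ge c\rho^\alpha\Phi(\beta).
\end{equation}
The first inequality holds because $\Phi(t)$ is at most the noise plus the total power received at $t$. The second follows from the first, since $\Phi(\beta)\le(2d(t,\beta)/\rho)^\alpha\Phi(t)$ and $a_{t\beta}\le\kappa\,d(t,\beta)^{-\alpha}$.

We also need a weighted form of \eqref{eq:packing}. If $X$ is $u$-separated, $u/2\le\ell\le\rho$ and $d(y,X)\ge\ell$, then
\begin{equation}\label{eq:weighted}
\sum_{x\in X}\Phi(x)\,d(x,y)^{-\alpha}\le Cu^{-2}\ell^{2-\alpha}\,\Phi(y).
\end{equation}
For the constant term of $\Phi$ this follows from \eqref{eq:packing}, because $d(x,y)\ge(\ell+d(x,y))/2$. For the term of $\beta\in S$, note that one of $\rho+d(x,\beta)$ and $d(x,y)$ is at least $(\rho+d(y,\beta))/2$. Hence
\[
(\rho+d(x,\beta))^{-\alpha}d(x,y)^{-\alpha}\le2^\alpha(\rho+d(y,\beta))^{-\alpha}\bigl[d(x,y)^{-\alpha}+(\ell+d(x,\beta))^{-\alpha}\bigr],
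\]
and \eqref{eq:packing} bounds the sum over $x$ of each term in the bracket.

\begin{lemma}\label{le:fill}
There are constants $0<\lambda<1$ and $\chi\ge2$ with the following property. For all integers $1\le h\le m$ there is a random plan $q$, equal to $p$ on $S$, such that:
\begin{itemize}
\item[(a)] the active transmitters are $\rho\lambda^{m+1}$-separated, and their powers are at least $(\rho\lambda^{m+1})^\alpha$;
\item[(b)] the transmitters outside $S$ deliver a total power of at most $C2^{-h}\Phi(t)$ to every far receiver $t$;
\item[(c)] if $h\le J\le m$ and $d(t,B)\le\rho\lambda^{J+1}$, then $\Pr(\SIR_t(q)<2\delta)\le2\bigl(1-\frac1{2\chi}\bigr)^{J-h+1}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:fill}]
We choose a large constant $D$, then a large constant $H$, and then a small constant $\lambda$. The constants $c,C$ do not depend on these choices. In particular, $\lambda\le1/D$, and $\omega=H\lambda^{(\alpha-2)/2}\le1/2$ is as small as we wish. Put $\rho_j=\rho\lambda^j/D$.

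\emph{Construction.} We build \emph{generations} $G_0,\dots,G_m\subseteq B$ in this order. Once $G_j$ is fixed, we draw $R_j$ uniformly from $[2\rho_j,3\rho_j]$. The \emph{core} of $b\in G_j$ is the closed disc of radius $R_j$ around $b$. We let $G_0=S$, and $G_j=\emptyset$ for $0<j<h$.

For $j\ge h$, fix a maximal $\rho_j$-separated set $N_j\subseteq B$. Colour it greedily with $\chi=O(D^2)$ colours, so that each colour class is $D\rho_j$-separated. Choose one of the $\chi$ colours uniformly. Let $G_j$ consist of the points $b$ of that colour such that
\begin{equation}\label{eq:moat}
d(b,G_i)\ge R_i+\sqrt{\rho_i\rho_j}\qquad\text{for all }i<j,
\end{equation}
where the distance from the empty set is infinite. The generations are disjoint. Give $b\in G_j$ the power
\[
q_b=H^j\rho_j^\alpha\,\Phi(b),
\]
and leave the transmitters that belong to no generation switched off.

By \eqref{eq:phi} we have $\rho_j^\alpha\le q_b\le C\omega^j\le1$, so $q$ is a plan. Together with \eqref{eq:server} and \eqref{eq:moat}, this gives (a). By \eqref{eq:weighted} with $u=\rho_j$ and $\ell=\rho$, generation $j\ge h$ delivers at most $CH^j\lambda^{j(\alpha-2)}\Phi(t)\le C2^{-j}\Phi(t)$ to a far receiver $t$. This gives (b).

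\emph{Every receiver in a core has SIR at least $2\delta$.} Let $t$ lie in the core of $b\in G_i$. By \eqref{eq:moat}, a later generation $G_j$ is at distance at least $\sqrt{\rho_i\rho_j}$ from $t$. By \eqref{eq:weighted} it delivers at most
\[
CH^j(\rho_j/\rho_i)^{(\alpha-2)/2}\,\Phi(t)=CH^i\omega^{j-i}\,\Phi(t).
\]
So all the later generations together deliver at most $C\omega H^i\Phi(t)$.

Suppose that $i=0$. By \eqref{eq:server} and \eqref{eq:phi}, the signal of $b$ is at least $p_b(3\rho_0)^{-\alpha}\ge cD^\alpha\Phi(t)$. The other members of $S$ are at distance at least $\theta\rho/2$ from $t$. Together with the noise they contribute at most $C\Phi(t)$. The claim follows for large $D$.

Suppose that $i\ge h$. By \eqref{eq:phi}, the signal of $b$ is at least $6^{-\alpha}H^i\Phi(t)$. The rest of $G_i$ is $D\rho_i$-separated and at distance at least $D\rho_i/2$ from $t$. By \eqref{eq:weighted} it delivers at most $CD^{-\alpha}H^i\Phi(t)$. For $j<i$, \eqref{eq:moat} gives $d(t,G_j)\ge\rho_j$. Hence a generation with $0<j<i$ delivers at most $CH^j\Phi(t)$, again by \eqref{eq:weighted}, while $G_0$ and the noise contribute at most $\kappa(1+D)^\alpha\Phi(t)$. Altogether,
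\[
1/\SIR_t(q)\le C\bigl(D^{-\alpha}+D^\alpha/H+\omega\bigr),
\]
which is at most $1/(2\delta)$ for constants chosen in the stated order.

\emph{A receiver as in (c) is likely to lie in a core.} Fix such a receiver $t$, and note that $d(t,B)\le\rho_J$. Let $X_i$ be the number of integers $l\ge1$ with
\[
0<d(t,G_i)-R_i<3\rho_i\lambda^{l/2}.
\]
This counts the subsequent generations that $G_i$ may obstruct near $t$. Given everything drawn before $R_i$, the probability that $X_i\ge l$ is at most $3\lambda^{l/2}$. So, under the same conditioning,
\begin{equation}\label{eq:delay}
\E\bigl[2^{X_i}\mathbf{1}_{X_i\ge1}\bigr]\le12\sqrt\lambda\le\frac1{2\chi}.
\end{equation}
Let $W_j=\max_{i\le j}(i+X_i-j)\ge0$, so that $W_j=\max\{W_{j-1}-1,X_j\}$. Let $Z_j=0$ if $t$ lies in a core of $G_0,\dots,G_j$, and let $Z_j=2^{W_j}$ otherwise. Then $\E Z_{h-1}\le\E\,2^{X_0}\le2$. We claim that, for $h\le j\le J$,
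\begin{equation}\label{eq:drift}
\E[Z_j\mid G_0,R_0,\dots,G_{j-1},R_{j-1}]\le\Bigl(1-\frac1{2\chi}\Bigr)Z_{j-1}.
\end{equation}

This is clear if $Z_{j-1}=0$. If $Z_{j-1}\ge2$, then by \eqref{eq:delay} the left side is at most $Z_{j-1}/2+1/(2\chi)$, which suffices. If $Z_{j-1}=1$, then $W_{j-1}=0$ and $t$ lies in no earlier core. Thus $d(t,G_i)\ge R_i+3\sqrt{\rho_i\rho_j}$ for all $i<j$. Some $b\in N_j$ is within distance $2\rho_j$ of $t$, and this $b$ satisfies \eqref{eq:moat}. With probability $1/\chi$ its colour is chosen, and then $t$ lies in its core. So the left side of \eqref{eq:drift} is at most $1-1/\chi+1/(2\chi)$, as claimed.

The probability that $t$ lies in no core is at most $\E Z_J$, and (c) follows from \eqref{eq:drift}.
\end{proof}

\subsection{Choosing the scale}

Lemma~\ref{le:fill} does not protect the receivers whose distance from $B$ is only slightly below $\rho$. We choose $\rho$ at random, so that each receiver is unlikely to be one of them.

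\begin{proof}[Proof of Theorem~\ref{th:plane}\textup{(i)}]
Choose $h=O(\log(2/\eta))$ so that the factor $C2^{-h}$ in Lemma~\ref{le:fill}(b) is at most $\eta/(16\delta)$. Let $N=\lceil(h+1+8\chi)/\varepsilon\rceil$ and $m=h+N$.

By \eqref{eq:packing} there is $L=(2/\eta)^{O(1/\varepsilon)}$ with the following property: in any $\theta\lambda^N$-separated set of transmitters, those at distance more than $L$ from a receiver deliver to it a total power of at most $\eta/4$. Let $K=(2/\eta)^{O(1/\varepsilon)}$ bound the number of points of such a set in a disc of radius $L$.

Take a plan that attains $\OPT^K((1+\eta)\delta)$. Let $T^*$ be the set of receivers that it covers in the relaxed sense, each with a fixed server. Draw $I$ uniformly from $\{0,\dots,N-1\}$ and let $\rho=\lambda^I$. Let $S$ be the set of servers of the far receivers in $T^*$. Obtain $p$ by switching off all the transmitters outside $S$.

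The set $S$ is $\theta\rho$-separated. Indeed, suppose that two distinct members $\beta,\beta'$ satisfy $d(\beta,\beta')\le\theta\rho$, and let $\beta$ serve the far receiver $t$. Since $K\ge1$, condition \eqref{eq:coherent} gives
\[
a_{t\beta}p_\beta>\delta a_{t\beta'}p_{\beta'}\ge a_{t\beta}p_{\beta'}.
\]
Thus $p_\beta>p_{\beta'}$, and by symmetry $p_{\beta'}>p_\beta$, a contradiction.

Let $t\in T^*$ be far, with signal $\sigma$. Under $p$, its interferers other than the $K$ strongest deliver at most $\eta/4$. So its noise plus full interference is at most $(1+\eta/4)\sigma/((1+\eta)\delta)$. In particular, $p$ meets the assumptions of Lemma~\ref{le:fill}. Let $q$ be the resulting plan. By part (b) of the lemma and \eqref{eq:server}, the new transmitters add at most $\eta\sigma/(8\delta)$ at $t$. The total is at most $(1+\eta/2)\sigma/((1+\eta)\delta)$, and \eqref{eq:budget} gives
\begin{equation}\label{eq:goal}
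\SIR_t(q)\ge(1+\eta/3)\delta .
\end{equation}

Now fix any $t\in T^*$, and define the integer $\nu$ by $\lambda^{\nu+1}\le d(t,B)<\lambda^\nu$. Put $\gamma=1-1/(2\chi)$. If $I>\nu$, then $t$ is far and \eqref{eq:goal} holds. If $I<\nu-h$, then part (c) of the lemma applies with $J=\min\{\nu-I-1,m\}$, and \eqref{eq:goal} fails with probability at most $2\gamma^{\nu-I-h}+2\gamma^N$. At most $h+1$ values of $I$ remain. Overall, \eqref{eq:goal} fails with probability at most
\[
\frac1N\Bigl(h+1+2\sum_{l\ge1}\gamma^l+2N\gamma^N\Bigr)\le\frac{h+1+8\chi}N\le\varepsilon .
\]
So in some outcome \eqref{eq:goal} holds for a fraction $1-\varepsilon$ of the revenue of $T^*$.

By part (a) of the lemma, the active transmitters are $d_0$-separated for $d_0=\lambda^{2N+h}$, and their powers are at least $d_0^\alpha$. Rounding up to a ladder of ratio $1+\eta/3$ therefore takes $O(N/\eta)$ levels, and it preserves coverage at threshold $\delta$ wherever \eqref{eq:goal} holds.
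\end{proof}

\subsection{A matching planar instance}

\begin{proof}[Proof of Theorem~\ref{th:plane}\textup{(ii)}]
Let $J=\lfloor1/(2\varepsilon)\rfloor-4$. For every $x\in[(2\eta)^J,\eta^2]$ we build a gadget with two transmitters and $J+4$ receivers of revenue $1$. Covering all of them will require a level equal to $(1\pm O(\eta))x$.

Let $\psi=1+2\eta$ and $\varphi=\min\{\kappa^{1/4},9/8\}$. Place two transmitters $b_0,b_1$ at distance $R$, where $R^{-\alpha}=\delta/\varphi^2$. We describe a receiver by its pair of coefficients for $(b_0,b_1)$. There is a constant $\bar A\ge1$ such that every pair $(a,A)$ with $\delta/\varphi\le a\le\delta\varphi$ and $A\ge\bar A$ is consistent with \eqref{eq:pathloss}: place the receiver at distance $A^{-1/\alpha}$ from $b_1$. We use the receivers
\begin{align*}
f_j&=(\psi\delta,\ A_j),\qquad A_j=\max\{\bar A,\ (2\eta)^j\eta/(4x)\},\qquad 0\le j\le J,\\
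u&=\bigl(\delta/\varphi,\ \psi\delta(1+\delta/\varphi)/x\bigr),\\
v&=\bigl(\delta\varphi,\ (\varphi/\psi-1)/x\bigr).
\end{align*}
For small $\eta$ these pairs are all admissible. Moreover $A_0=\eta/(4x)$, $A_J=\bar A$ and $A_j\ge2\eta A_{j-1}$.

The last receiver $z$ lies on the line through the two transmitters, beyond $b_0$ and at distance $(\psi\delta)^{-1/\alpha}$ from it. It has no shadowing, so its pair is $(\psi\delta,A_*)$ with $(2R)^{-\alpha}\le A_*<\delta$. Under the plan $(1,x)$, every receiver has SIR at least $\psi\delta/(1+\eta/4)>(1+\eta)\delta$.

Suppose that $(q_0,q_1)$ covers all the receivers at threshold $\delta$. Only $b_0$ can serve $z$. Hence $q_0\ge1/\psi$ and $A_*q_1\le2\eta$, and so $A_Jq_1\le1$ for small $\eta$. Whenever $A_jq_1\le1$, only $b_0$ can serve $f_j$. This gives $A_jq_1\le2\eta$, and hence $A_{j-1}q_1\le1$ if $j\ge1$. By induction $A_0q_1\le2\eta$, that is, $q_1\le8x$.

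The signal of $b_1$ at $v$ is now at most $8(\varphi-1)\le1$, so $b_0$ serves $v$. Only $b_1$ can serve $u$. These two constraints give
\[
\frac1{\psi^2}\le\frac{q_1}x\le\frac{\varphi-1}{\varphi/\psi-1},
\]
and both bounds are $1\pm O(\eta)$.

We can choose $M=\Omega(J\log(1/\eta)/\eta)$ values of $x$, in geometric progression, for which the resulting intervals for $q_1$ are disjoint. Place the $M$ gadgets far apart, with no shadowing between different gadgets. Then the continuous plan still covers every receiver at threshold $(1+\eta)\delta$, and no transmitter can serve a receiver of another gadget. The additional interference does not weaken the necessary conditions derived above. A plan that loses at most a fraction $\varepsilon$ of the revenue misses at most $\varepsilon(J+4)M\le M/2$ receivers. It covers at least $M/2$ gadgets completely, and so it uses at least $M/2$ levels.
\end{proof}

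\section{Solution Algorithm}\label{sec:alg}

In the plan of Theorem~\ref{th:plane}(i), a square of bounded size contains a bounded number of active transmitters, however dense the candidates are. The best such plan for a square can therefore be found by enumeration.

\begin{proposition}\label{pr:alg}
Fix $0<\varepsilon<1$ and $0<\eta\le1$. For every planar instance, one can compute with polynomially many arithmetic operations a plan that uses a bounded number of levels and earns at least $(1-\varepsilon)\OPT((1+\eta)\delta)$ at threshold $\delta$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:alg}]
Apply Theorem~\ref{th:plane}(i) with threshold $\delta_1=(1+\eta/3)\delta$, margin $\eta/2$ and loss $\varepsilon/2$. By \eqref{eq:budget}, some plan $q$ on a fixed ladder, with $d_0$-separated active transmitters, earns at least $(1-\varepsilon/2)\OPT((1+\eta)\delta)$ at threshold $\delta_1$. By \eqref{eq:packing}, choose a constant $L\ge\max\{d_0,\kappa^{1/\alpha}\}$ such that $d_0$-separated transmitters at distance more than $L$ from a receiver deliver at most $\eta/3$ in total. No transmitter can serve beyond distance $L$.

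Let $m=\lceil16/\varepsilon\rceil$. For $i=0,\dots,m-1$, consider the grid of squares of side $mL$, shifted by $(iL,iL)$. A \emph{local plan} of a square assigns levels of the ladder to a $d_0$-separated set of its transmitters that lie at distance at least $L$ from the boundary. Its value is the revenue of the receivers of the square that lie at distance at least $2L$ from the boundary and reach threshold $\delta_1$ under the local plan alone. A local plan has $O((mL/d_0)^2)$ active transmitters, so there are polynomially many local plans. The algorithm selects a best one in every square that contains a receiver, and returns their union for the best shift.

The active transmitters of the union are $d_0$-separated. The other squares therefore add at most $\eta/3$ to the interference at a counted receiver, which remains covered at threshold $\delta$.

The restrictions of $q$ to the admissible transmitters of the squares are local plans. A receiver covered by $q$ at threshold $\delta_1$ is counted by them unless it lies at distance less than $2L$ from a grid line. This happens for at most $8$ shifts. Hence some shift retains a fraction $1-8/m\ge1-\varepsilon/2$ of the revenue of $q$.
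\end{proof}

\section{Conclusions}

We have determined the worst-case cost of replacing continuous powers by finitely many levels in the WND. For arbitrary fading coefficients, logarithmically many levels retain a constant fraction of the optimum, with limit $1/5$, and almost all the revenue of any plan with a fixed margin. For planar instances, the numbers of levels and of interferers that need to be modeled do not depend on the size of the network. In every case, levels that are equally spaced in dB are optimal in the worst case, up to constant factors. This gives a theoretical basis for the two observations on which the Power-Indexed approach rests.

Our constants are large, so the theorems do not predict the very small numbers of levels found in experiments, and the algorithm of Section~\ref{sec:alg} is not meant for practical use. The proofs activate additional transmitters and change servers, and so they do not cover activation costs or capacity constraints. Finally, the planar lower bound uses shadowing, although an arbitrarily small amount is enough. We leave open whether the same order is necessary when $\kappa=1$.

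\end{document}
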